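\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,xspace}

\newcommand{\ucrl}{\textsc{UCRL2}\xspace}
\newcommand{\cucrl}{\textsc{CUCRL2}\xspace}
\newcommand{\evi}{\textsc{EVI}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\transp}{\mathsf{T}}
\DeclareMathOperator{\spn}{sp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Analysis of Conservative Exploration\\ in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning agent is conservative if its cumulative performance never drops below a fixed fraction of that of a baseline policy. Garcelon, Ghavamzadeh, Lazaric and Pirotta showed that, in ergodic average reward problems, their algorithm \cucrl is conservative and has $\wt O(\sqrt T)$ regret. We give a short, self-contained proof of this theorem. It rests on one telescoping identity, and it compares the algorithm's budget with the reward actually collected. It needs neither the regret theorem for \ucrl nor solutions of robust Bellman equations. It also shows that the baseline is abandoned for good after a time that does not depend on $T$.
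\end{abstract}

\section{Introduction}

Replacing a working policy by a Reinforcement Learning (RL) algorithm means accepting some loss while the algorithm explores. Conservative exploration caps this loss: at all times, the learner must have earned a fraction $1-\alpha$ of what a \emph{baseline} policy would have earned. The problem was studied in multi-armed bandits by \citet{wu} and in linear bandits by \citet{kazerouni} and \citet{clucb2}. \citet{gglp}, hereafter GGLP, extended it to Markov Decision Processes (MDPs). Their main theorem states that \cucrl, a conservative version of \ucrl~\citep{jaksch}, meets the constraint in average reward MDPs and has $\wt O(\sqrt T)$ regret.

Later work concerns problems with resets. \citet{yang} simplified and sharpened the analysis for bandits and finite horizon MDPs, and \citet{li} imposed the constraint in each episode. For average reward, we know of no proof other than the original one. That proof splits the regret into three parts. It imports the analysis of \ucrl for the optimistic episodes, and uses a second martingale argument for the baseline episodes. To bound the time spent on the baseline, it uses a third one, which compares exact solutions of an optimistic and a pessimistic Bellman equation. The pessimistic solution is constructed through an auxiliary MDP with negated rewards and is controlled by a theorem of \citet{regal}.

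Our proof compares everything with the reward actually collected. Let $g_b$ be the gain of the baseline. Optimism shows that the reward collected by time $t$ is at least $g_bt-\wt O(\sqrt t)$. If the algorithm plays the baseline at time $t$, its failed safety test shows that the same reward is at most $(1-\alpha)g_bt+\wt O(\sqrt t)$. Hence $t$ is bounded. Both estimates come from a single lemma, and the first one is also the regret bound. The lemma accepts arbitrary vectors, so we apply it directly to the iterates that the algorithm computes.

Most ingredients have a history. Telescoping and the summation of confidence widths come from \citet{jaksch}, and the count of episodes from \citet{ouyang}. Bounding a span by a hitting time goes back to \citet{jaksch} and \citet{regal}; for short versions see \citet[Ch.~38]{lattimore} and \citet{boone}. Examining a failed test is the method of \citet{wu} and \citet{kazerouni}, which GGLP also follow. \citet{clucb2} use observed rewards inside a bandit safety test, and \citet{yang} derive the required budget from an unconstrained regret bound. Our contribution is the shorter route, and we prove each of these ingredients that we use.

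Sec.~\ref{sec:prelim} and~\ref{sec:conservative} fix the setting. Sec.~\ref{sec:algorithm} recalls the algorithm, proves that it is conservative and bounds its regret. The appendix checks that its planning steps terminate.

\section{Preliminaries}\label{sec:prelim}

Let $M=(\mathcal S,\mathcal A,p,r)$ be an MDP with $S\ge2$ states and $A$ actions. Rewards have mean $r(s,a)$ and are measured in units of $r_{\max}$, so they lie in $[0,1]$. A stationary policy $\pi$ has a mean reward vector $r^\pi$ and a transition matrix $P^\pi$. We write $\spn(v)=\max v-\min v$. Inequalities between vectors are pointwise, and $x\lesssim y$ means $x\le Cy$ for a numerical constant $C$.

\begin{assumption}\label{asm:ergodic}
Every stationary policy induces an irreducible Markov chain, i.e., $M$ is ergodic.
\end{assumption}

Each $\pi$ then has a constant gain (long-run average reward) $g^\pi$ and a bias $h^\pi$, with $r^\pi+P^\pi h^\pi=g^\pi+h^\pi$ \citep[Ch.~8]{puterman}. Let $g^\star=\max_\pi g^\pi$. If $\tau_\pi(s'|s)$ is the number of steps that $\pi$ takes to go from $s$ to $s'$, the diameter and the worst-case diameter are
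\[
D=\max_{s\ne s'}\min_\pi\E[\tau_\pi(s'|s)],\qquad
\Upsilon=\max_{s\ne s'}\max_\pi\E[\tau_\pi(s'|s)],
\]
where $\pi$ ranges over stationary deterministic policies. Thus $1\le D\le\Upsilon<\infty$.

\paragraph{Residuals.}
For a stationary policy $\pi$ and any $v\in\mathbb R^S$, define the \emph{residual}
\[
\rho^\pi_v=r^\pi+P^\pi v-v .
\]
This is the reward shaped by the potential $v$ \citep{ng}. For example, $\rho^\pi_{h^\pi}=g^\pi$. Along any trajectory,
\begin{equation}\label{eq:identity}
\sum_{i=1}^n\big(r_i-\rho^\pi_v(s_i)\big)=v(s_1)-v(s_{n+1})+\sum_{i=1}^n\xi_i,
\qquad \xi_i=r_i+v(s_{i+1})-(r^\pi+P^\pi v)(s_i).
\end{equation}
When actions are drawn from $\pi$, the $\xi_i$ are martingale differences. Given the past, each lies in an interval of length $1+\spn(v)$.

We use two textbook facts about martingale differences confined in this way to intervals of length $b$. Their sum up to a stopping time of finite mean has expectation zero (optional stopping). A sum of $m$ of them exceeds $x>0$ with probability at most $\exp(-2x^2/(mb^2))$ (Hoeffding--Azuma).

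\paragraph{Exploration in RL.}
The learner does not know $p$ or $r$. Its regret is $R(T)=Tg^\star-\sum_{i\le T}r_i$. For a confidence level $\delta\in(0,1)$, we put
\[
L_t=\ln(5SAt/\delta)>2,\qquad Z_t=\sqrt{SAtL_t}.
\]

\section{Conservative Exploration in RL}\label{sec:conservative}

Fix $\alpha\in(0,1)$ and a stationary, possibly randomized, baseline $\pi_b$ with gain $g_b$ and bias $h_b$. Write
\[
H_b=\spn(h_b),\qquad \Delta_b=g^\star-g_b,\qquad c=(1-\alpha)g_b .
\]
Let $\mu_t$ be the sequence of policies used by the learner in steps $1,\dots,t$. Freeze this sequence, and let $V_t(\mu_t)$ be its expected total reward on a fresh trajectory of length $t$ from $s_1$. Define $V_t(\pi_b)$ in the same way. The conservative condition of GGLP is
\begin{equation}\label{eq:condition}
V_t(\mu_t)\ge(1-\alpha)V_t(\pi_b)\qquad\text{for all }t\ge1 .
\end{equation}
Since $\mu_t$ is random, this is an event, and it should have high probability.

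\begin{assumption}\label{asm:baseline}
The learner is given $g_b$ and $h_b$.
\end{assumption}

\section{Conservative UCRL}\label{sec:algorithm}

\cucrl (Fig.~\ref{fig:cucrl}) runs in episodes. Episode $k$ starts at time $t_k$ and lasts $T_k$ steps, and $k_t$ is the episode containing step $t$. Let $N_k(s,a)$ be the number of visits to $(s,a)$ before time $t_k$, and let $N_k^+=\max\{1,N_k\}$. Let $\wh r_k,\wh p_k$ be the empirical rewards and transition distributions, chosen arbitrarily at unvisited pairs. With $\beta_k(s,a)=\sqrt{7L_{t_k}/(2N_k^+(s,a))}$, the confidence sets are
\begin{align*}
B^k_r(s,a)&=\{x\in[0,1]:|x-\wh r_k(s,a)|\le\beta_k(s,a)\},\\
B^k_p(s,a)&=\{\text{distributions }q:\|q-\wh p_k(\cdot|s,a)\|_1\le2\sqrt S\,\beta_k(s,a)\}.
\end{align*}
Let $\cE$ be the event that all these sets contain the true values. Consider the first $n$ samples of one pair, with the radii at time $t\ge n$. By Hoeffding's inequality, the reward set fails with probability at most $2e^{-7L_t}$. Since $\|\wh p-p\|_1=2\max_{U\subseteq\mathcal S}(\wh p(U)-p(U))$, the transition set fails with probability at most $2^Se^{-7SL_t}\le2e^{-7L_t}$. Hence
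\begin{equation}\label{eq:event}
\mathbb P(\cE^c)\le\sum_{t\ge1}4SAt\,e^{-7L_t}\le\delta/10 .
\end{equation}

The optimistic operator, and the pessimistic operator of a deterministic policy $\pi$, are
\begin{align*}
\cL^+_kv(s)&=\max_a\Big\{\max B^k_r(s,a)+\max_{q\in B^k_p(s,a)}q^\transp v\Big\},\\
\cL^\pi_kv(s)&=\min B^k_r(s,\pi(s))+\min_{q\in B^k_p(s,\pi(s))}q^\transp v .
\end{align*}
Extended value iteration $\evi(\cL,\varepsilon)$ finds the first iterate $h=\cL^n0$, $n\ge0$, with $\spn(\cL h-h)\le\varepsilon$; one always exists (App.~\ref{app:evi}). It returns $(g,h)$, where $g$ is the midpoint of the range of $\cL h-h$. Both operators are monotone, commute with adding constants, and satisfy $0\le\cL0\le1$. Applying $\cL^n$ to this inequality gives the first of the two properties that we need:
\begin{equation}\label{eq:evi}
0\le\cL h-h\le1,\qquad |\cL h-h-g|\le\varepsilon/2 .
\end{equation}

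\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.95\textwidth}\small
Set $t=1$ and $T_0=0$. \textbf{For} $k=1,2,\dots$:
\begin{enumerate}[leftmargin=6mm,itemsep=0pt]
\item Set $t_k=t$ and $\varepsilon_k=1/\sqrt{t_k}$.
\item Let $(g^+_k,h^+_k)=\evi(\cL^+_k,\varepsilon_k)$, and let $\wt\pi_k(s)$ be a maximizing action in $\cL^+_kh^+_k(s)$.
\item Let $(g^-_k,h^-_k)=\evi(\cL^{\wt\pi_k}_k,\varepsilon_k)$.
\item If test~\eqref{eq:test} holds, the episode is \emph{optimistic}: $(\pi_k,\ell_k,u_k)=(\wt\pi_k,\,g^-_k-\varepsilon_k,\,h^-_k)$.\\
Otherwise it is a \emph{baseline} episode: $(\pi_k,\ell_k,u_k)=(\pi_b,\,g_b,\,h_b)$.
\item Repeat: draw $a_t\sim\pi_k(\cdot|s_t)$. If the episode already has $T_{k-1}+1$ steps, or more than $N^+_k(s_t,a_t)$ visits to $(s_t,a_t)$, discard the draw and end the episode. Otherwise play $a_t$, observe $r_t$ and $s_{t+1}$, and increase $t$ by one.
\end{enumerate}
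\end{minipage}}
\caption{The \cucrl algorithm of GGLP. Note that $1\le T_k\le T_{k-1}+1\le k$.}
\label{fig:cucrl}
\end{figure}

\subsection{Algorithmic Conservative Condition}

The algorithm credits a past episode $j$ with $\ell_j$ per step and charges it $\spn(u_j)$. It accepts $\wt\pi_k$ when
\begin{equation}\label{eq:test}
\sum_{j<k}\big[T_j(\ell_j-c)-\spn(u_j)\big]+(T_{k-1}+1)\min\{0,\,g^-_k-\varepsilon_k-c\}-\spn(h^-_k)\ \ge\ (1-\alpha)H_b .
\end{equation}
This is the test analyzed in App.~B of GGLP.\footnote{We correct two misprints. First, the test displayed in their Sec.~4.1 omits $\spn(h_k^-)$ and has $g_b$ for $c$ inside the sum, so that no margin could ever be built; their App.~B has both terms right. That display also has $H_b$ for $(1-\alpha)H_b$, and our proof works verbatim with either. Second, their App.~B multiplies the \ucrl radii by $\sqrt{SA}$ and omits the same factor when summing them. We use the \ucrl radii, as their Lem.~3 presupposes. If the radii are set for a known horizon $T$, read $L_T$ for every $L_t$ and restrict to $t\le T$.} We show in two steps that it enforces~\eqref{eq:condition}.

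\paragraph{Step 1: Residuals of the computed vectors.}
The next lemma contains everything we need to know about planning.

\begin{lemma}\label{lem:residual}
Fix $k$, and let $\pi=\wt\pi_k$ and $w(s)=5\sqrt S\,\beta_k(s,\pi(s))$. On $\cE$,
\begin{align*}
\spn(h^+_k)&\le D, & \rho^\pi_{h^+_k}&\ge g^\star-Dw,\\
\spn(h^-_k)&\le\Upsilon, & g^-_k-\varepsilon_k\le\rho^\pi_{h^-_k}&\le g^-_k-\varepsilon_k+\Upsilon w .
\end{align*}
\end{lemma}

\begin{proof}
Drop the index $k$. The confidence sets contain the true values, so for every stationary $\pi'$,
\begin{equation}\label{eq:sandwich}
\rho^{\pi'}_{h^+}\le\cL^+h^+-h^+\le\min\{1,\,g^++\varepsilon/2\},\qquad
\rho^\pi_{h^-}\ge\cL^\pi h^--h^-\ge\max\{0,\,g^--\varepsilon/2\}
\end{equation}
by~\eqref{eq:evi}. Take expectations in~\eqref{eq:identity} for $(\pi',h^+)$, divide by $n$ and let $n\to\infty$. This gives $g^{\pi'}\le g^++\varepsilon/2$, so $g^\star\le g^++\varepsilon/2$.

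Stopping~\eqref{eq:identity} at $\tau=\tau_{\pi'}(s'|s)$ instead gives
\[
v(s)-v(s')=\E\sum_{i\le\tau}\big(r_i-\rho^{\pi'}_v(s_i)\big).
\]
For $v=h^+$ every summand is at least $-1$, and the fastest $\pi'$ gives $h^+(s')-h^+(s)\le D$. For $v=h^-$ and $\pi'=\pi$ every summand is at most $1$, so $h^-(s)-h^-(s')\le\Upsilon$.

Finally, let $\spn(v)\le H$ with $H\ge1$. As $(x,q)$ ranges over the confidence sets of one pair, $x+q^\transp v$ varies by at most $2\beta+2\sqrt S\beta H\le4\sqrt S\beta H$. Since $\pi$ attains the maximum in $\cL^+h^+$, we obtain, with $\beta=\beta(s,\pi(s))$,
\[
\rho^\pi_{h^+}(s)\ge g^+-\varepsilon/2-4\sqrt S\beta D,\qquad
\rho^\pi_{h^-}(s)\le g^-+\varepsilon/2+4\sqrt S\beta\Upsilon .
\]
The remaining claims follow because $N^+_k\le t_k$ implies $2\varepsilon\le\beta$.
\end{proof}

\paragraph{Step 2: From the test to the constraint.}
A return to the baseline is never tested, yet it can cost up to $H_b$. We pay for it with a charge that the algorithm makes needlessly at the start.

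\begin{lemma}\label{lem:safe}
On $\cE$, condition~\eqref{eq:condition} holds.
\end{lemma}

\begin{proof}
We have $\rho^{\pi_j}_{u_j}\ge\ell_j$ in every episode $j$, by Lem.~\ref{lem:residual} or by $\rho^{\pi_b}_{h_b}=g_b$. By~\eqref{eq:identity}, $n$ steps of $\pi_j$ from any state therefore earn at least $n\ell_j-\spn(u_j)$ in expectation. Similarly, $V_t(\pi_b)\le tg_b+H_b$.

Episodes $1$ and $2$ are baseline episodes. Indeed, for $k\le2$ we have $t_k=k$ and $\beta_k\ge1$, so $\cL^{\wt\pi_k}_k0=0$ and $g^-_k=0$. The left side of~\eqref{eq:test} is then at most $-1$ for $k=1$ and at most $1-\sqrt2$ for $k=2$.

Fix $t$. If only the baseline has been played, there is nothing to prove. Otherwise, let $k\ge3$ be the last optimistic episode begun by time $t$, and let $n\le T_{k-1}+1$ be the number of its steps up to $t$. Cut the $t$ steps into the following blocks: episodes $1$ and $2$ together, each of the episodes $3,\dots,k$, and the remaining baseline steps (possibly none). The spans charged to these blocks total
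\[
H_b+\sum_{j=3}^k\spn(u_j)+H_b=\sum_{j\le k}\spn(u_j).
\]
The last block has rate $g_b\ge c$. Since episode $k$ passed the test,
\[
V_t(\mu_t)-ct\ \ge\ \sum_{j<k}T_j(\ell_j-c)+n(\ell_k-c)-\sum_{j\le k}\spn(u_j)\ \ge\ (1-\alpha)H_b .
\]
Thus $V_t(\mu_t)\ge(1-\alpha)(tg_b+H_b)\ge(1-\alpha)V_t(\pi_b)$.
\end{proof}

\subsection{Regret Guarantees}

Let $n_t$ be the number of steps up to time $t$ that belong to baseline episodes.

\begin{theorem}\label{thm:main}
Under Asm.~\ref{asm:ergodic} and~\ref{asm:baseline}, with probability at least $1-\delta/5$, \cucrl satisfies the conservative condition~\eqref{eq:condition} and, for all $t\ge1$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $R(t)-\Delta_bn_t\lesssim(D\sqrt S+H_b)\sqrt{SAtL_t}$;
\item if step $t$ belongs to a baseline episode, then $(\alpha g_b)^2\,t\lesssim(\Upsilon\sqrt S+H_b)^2SAL_t$.
\end{enumerate}
\end{theorem}

We first record what the rule for ending episodes provides.

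\begin{lemma}\label{lem:count}
On every trajectory and for all $t$, we have $\sum_{i\le t}\beta_{k_i}(s_i,a_i)\le7Z_t$ and $k_t\le4Z_t$.
\end{lemma}

\begin{proof}
If the $n$-th visit to a pair falls in episode $k$, then $n\le N_k+N^+_k+1\le3N^+_k$. That visit contributes at most $\sqrt{10.5L_t/n}$ to the sum. The first bound follows from $\sum_{n\le N}n^{-1/2}\le2\sqrt N$ and the Cauchy--Schwarz inequality over the $SA$ pairs.

An episode with $T_j\ne T_{j-1}+1$ at least doubles some $N^+(s,a)$. So $T_1,\dots,T_{k_t-1}$ splits into at most $m=1+SA\log_2t\le2SAL_t$ strictly increasing runs. For any $x>0$, at most $mx$ of these lengths are $\le x$, and at most $t/x$ exceed $x$. Taking $x=\sqrt{t/m}$ gives $k_t\le1+2\sqrt{mt}\le4Z_t$.
\end{proof}

The next lemma says that the collected reward follows the residuals of any vectors of bounded span. It makes no distinction between the two kinds of episodes.

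\begin{lemma}\label{lem:track}
Fix $H\ge1$, and let $v_k\in\mathbb R^S$ be determined before the first draw of episode $k$. With probability at least $1-\delta/100$, either $\spn(v_k)>H$ for some $k$, or
\[
\Big|\sum_{i\le t}\big(r_i-\rho^{\pi_{k_i}}_{v_{k_i}}(s_i)\big)\Big|\le16HZ_t\qquad\text{for all }t .
\]
\end{lemma}

\begin{proof}
Replacing $v_k$ by $0$ whenever $\spn(v_k)>H$, we may assume that $\spn(v_k)\le H$ always. Apply~\eqref{eq:identity} in each episode. The boundary terms total at most $Hk_t$ in absolute value, so it remains to bound $\sum_{i\le t}\xi_i$.

Discarding draws can bias the actions played, so we index the martingale by draws. Give each discarded draw a fictitious reward and next state, sampled from $M$ and hidden from the learner, and define its $\xi$ as in~\eqref{eq:identity}. The $\xi$'s of all draws are martingale differences in intervals of length $2H$. By Hoeffding--Azuma, for all $t$ and all $m\le2t$, the sum of the first $m$ of them is at most $4H\sqrt{tL_t}$ in absolute value, except with probability $\sum_t4te^{-4L_t}\le\delta/100$.

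Step $t$ is draw number $t+k_t-1\le2t$, and removing the $k_t-1$ fictitious terms costs at most $2Hk_t$. The total is at most $3Hk_t+4H\sqrt{tL_t}\le16HZ_t$, by Lem.~\ref{lem:count}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Apply Lem.~\ref{lem:track} twice, taking $v_k=h_b$ in baseline episodes both times. In optimistic episodes, take first $v_k=h^+_k$, with $H=D+H_b$, and then $v_k=h^-_k$, with $H=\Upsilon+H_b$. By~\eqref{eq:event}, the two resulting events and $\cE$ hold together with probability at least $1-\delta/5$. Assume that they do. Lem.~\ref{lem:safe} gives~\eqref{eq:condition}, and Lem.~\ref{lem:residual} gives the required bounds on the spans.

The residual equals $g_b$ in baseline episodes. In the others it is bounded by Lem.~\ref{lem:residual}, and the terms $w$ sum to at most $35\sqrt SZ_t$ by Lem.~\ref{lem:count}. Hence, for all $t$,
\begin{equation}\label{eq:twosided}
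tg^\star-\Delta_bn_t-51(D\sqrt S+H_b)Z_t\ \le\ \sum_{i\le t}r_i\ \le\ \sum_{i\le t}\ell_{k_i}+51(\Upsilon\sqrt S+H_b)Z_t .
\end{equation}
The left inequality is (i).

Now suppose that episode $k=k_t$ failed test~\eqref{eq:test}. The spans in the test, including its right side, total at most $k(\Upsilon+H_b)$. The term with the minimum is at least $-2k$. The steps of episode $k$ add at most $k$ to $\sum_i(\ell_{k_i}-c)$. Therefore
\[
\sum_{i\le t}\ell_{k_i}\le ct+k(\Upsilon+H_b+3)\le(1-\alpha)g_bt+16(\Upsilon+H_b)Z_t .
\]
Insert this in~\eqref{eq:twosided}, and use $tg^\star-\Delta_bn_t\ge g_bt$ and $D\le\Upsilon$. We get $\alpha g_bt\le118(\Upsilon\sqrt S+H_b)Z_t$. Squaring gives (ii).
\end{proof}

\paragraph{Recovering the original bounds.}
Besides~\eqref{eq:condition}, the theorem of GGLP (their Lem.~2--4, combined at the end of their App.~B) asserts that, with probability at least $1-\delta$,
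\begin{align}
n_T&\lesssim\overline n_T:=\sqrt{SAT\ln T}+\frac{(D+\Upsilon+H_b)\sqrt{SATL_T}}{\alpha g_b}+\frac{(D+\Upsilon)^2S^2AL_T}{(\alpha g_b)^2},\label{eq:orig.n}\\
R(T)&\lesssim DS\sqrt{ATL_T}+\Delta_b\,\overline n_T+\max\{1,H_b\}\sqrt{SAT\ln(T/\delta)} .\label{eq:orig.r}
\end{align}
Both bounds are vacuous if $g_b=0$, and otherwise follow from Thm.~\ref{thm:main}.\footnote{The constant in~\eqref{eq:orig.r} is unspecified in GGLP as well. Their intermediate Lem.~4 displays numerical values in~\eqref{eq:orig.n}. These depend on the summation mentioned in the previous footnote, and we do not try to match them.} Apply (ii) at the last baseline step $t\le T$, if there is one. Since $n_T\le t$,
\[
n_T\lesssim\min\{T,\,x+y\}\le x+\sqrt{Ty}\le\overline n_T,\qquad\text{where }\
x=\frac{\Upsilon^2S^2AL_T}{(\alpha g_b)^2},\quad y=\frac{H_b^2SAL_T}{(\alpha g_b)^2}.
\]
This is~\eqref{eq:orig.n}. If $T\ge5SA$, then $L_T\le2\ln(T/\delta)$ and (i) gives~\eqref{eq:orig.r}. If $T<5SA$, then $R(T)\le T\lesssim DS\sqrt{ATL_T}$.

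Statement (ii) says more than~\eqref{eq:orig.n}, because all errors were evaluated at the time of the failed test and not at $T$. It reads $t\le KL_t$, where $K$ is a numerical multiple of $(\Upsilon\sqrt S+H_b)^2SA/(\alpha g_b)^2$. Since $L_t\le\ln(10SAK/\delta)+t/(2K)$, no baseline step occurs after time $2K\ln(10SAK/\delta)$. The bound~\eqref{eq:orig.n} allows order $\sqrt T$ such steps.

\paragraph{The finite-horizon case.}
In an appendix, GGLP also analyze a different algorithm for finite horizon MDPs. We do not reprove that separate result; see \citet{yang} for a simpler and sharper treatment of that setting.

\section{Conclusion}

The identity~\eqref{eq:identity} carries the analysis of \cucrl. In expectation it gives optimism and safety, at a hitting time it bounds the spans, and along the learner's trajectory it gives the two-sided estimate~\eqref{eq:twosided}. The worst-case diameter enters only through the bound $\spn(h^-_k)\le\Upsilon$. GGLP ask whether this quantity and ergodicity can be avoided, and our argument does not settle that question.

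\begin{thebibliography}{99}\small

\bibitem[Bartlett and Tewari(2009)]{regal}
P.~L. Bartlett and A.~Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. In \emph{UAI}, 2009.

\bibitem[Boone and Gaujal(2025)]{boone}
V.~Boone and B.~Gaujal. Logarithmic regret of exploration in average reward Markov decision processes. arXiv:2502.06480, 2025.

\bibitem[Garcelon et~al.(2020a)]{gglp}
E.~Garcelon, M.~Ghavamzadeh, A.~Lazaric, and M.~Pirotta. Conservative exploration in reinforcement learning. In \emph{AISTATS}, PMLR 108:1431--1441, 2020a. arXiv:2002.03218.

\bibitem[Garcelon et~al.(2020b)]{clucb2}
E.~Garcelon, M.~Ghavamzadeh, A.~Lazaric, and M.~Pirotta. Improved algorithms for conservative exploration in bandits. In \emph{AAAI}, 2020b. arXiv:2002.03221.

\bibitem[Jaksch et~al.(2010)]{jaksch}
T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{Journal of Machine Learning Research}, 11:1563--1600, 2010.

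\bibitem[Kazerouni et~al.(2017)]{kazerouni}
A.~Kazerouni, M.~Ghavamzadeh, Y.~Abbasi-Yadkori, and B.~Van~Roy. Conservative contextual linear bandits. In \emph{NIPS}, 2017. arXiv:1611.06426.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Li et~al.(2023)]{li}
D.~Li, R.~Huang, C.~Shen, and J.~Yang. Near-optimal conservative exploration in reinforcement learning under episode-wise constraints. arXiv:2306.06265, 2023.

\bibitem[Ng et~al.(1999)]{ng}
A.~Y. Ng, D.~Harada, and S.~Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In \emph{ICML}, 1999.

\bibitem[Ouyang et~al.(2017)]{ouyang}
Y.~Ouyang, M.~Gagrani, A.~Nayyar, and R.~Jain. Learning unknown Markov decision processes: A Thompson sampling approach. In \emph{NIPS}, 2017.

\bibitem[Puterman(1994)]{puterman}
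M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem[Wu et~al.(2016)]{wu}
Y.~Wu, R.~Shariff, T.~Lattimore, and C.~Szepesv\'ari. Conservative bandits. In \emph{ICML}, 2016.

\bibitem[Yang et~al.(2022)]{yang}
Y.~Yang, T.~Wu, H.~Zhong, E.~Garcelon, M.~Pirotta, A.~Lazaric, L.~Wang, and S.~S. Du. A reduction-based framework for conservative bandits and reinforcement learning. In \emph{ICLR}, 2022. arXiv:2106.11692.

\end{thebibliography}

\appendix
\section{Termination of Extended Value Iteration}\label{app:evi}

We check that \evi stops on every trajectory, whether or not $\cE$ holds. For a pair $(s,a)$, put $\eta=\min\{1,\sqrt S\beta_k(s,a)\}>0$. The set $B^k_p(s,a)$ consists of the distributions that share mass at least $1-\eta$ with $\wh p_k(\cdot|s,a)$. These are the vectors $x+\eta y$, where $y$ is any distribution and $0\le x\le\wh p_k(\cdot|s,a)$ has mass $1-\eta$. Thus
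\[
\max_{q\in B^k_p(s,a)}q^\transp v=\eta\max v+\max_xx^\transp v .
\]
Given $v$ and $v'$, let $I=[\min(v'-v),\max(v'-v)]$ and $z=\max v'-\max v\in I$. Replacing $v$ by $v'$ changes the displayed quantity by an amount in $\eta z+(1-\eta)I$. These intervals are nested, so all of them lie in the one given by the smallest value $\eta_0$ of $\eta$. Adding rewards and maximizing over actions keeps the change in that interval. Hence
\[
\spn(\cL^+_kv'-\cL^+_kv)\le(1-\eta_0)\spn(v'-v).
\]
The same argument with minima applies to $\cL^\pi_k$. In both cases $\spn(\cL^{n+1}0-\cL^n0)\le(1-\eta_0)^n$, which eventually falls below $\varepsilon_k$.

\end{document}
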